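# A Short Proof and the Limits of Validity of the 1/2 Bounds for Binary Classifiers Trained with Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Getu, Kaddoum, and Bennis state that a rectified linear unit (ReLU) feedforward neural network (FNN) trained with hinge loss has limiting misclassification probability at most 1/2 in two regimes. In the first, the norm of the penultimate layer's output diverges under both hypotheses. In the second, it vanishes under one and diverges under the other. This norm is random, so the limits need a definition, and we examine two. If the norm converges in probability, both bounds follow from one sign argument for every depth, width, and listed optimizer, but they hold vacuously. If one conditions on the norm, the same argument proves the second bound in full generality, while the first bound is false. We give an explicit counterexample and recover the first bound in a few lines under additional assumptions.

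**Index Terms.** Deep learning, hinge loss, dying ReLU, performance limits, counterexamples.

## 1 Introduction

### 1.1 Related Works

The authors of [1] study biasless ReLU FNNs with a scalar input. Their Theorem 1 states the two bounds above, and their Theorem 2 repeats them for a Tanh output. The proofs are deferred to an eleven-page supplement that was not available to us, so we make no step-by-step comparison. We know of no other proof and no earlier counterexample.

Concerning initialization, the authors of [2] show that a ReLU network can be *born dead*, and that gradient methods cannot then revive it. Our Lemma 1 adapts their idea to a network that is dead on one half-line, which covers depth two as well.

Concerning the loss, the authors of [3, Proposition 1] show that a few large inputs can drive the error of a linear minimizer of a convex loss close to one; see also [4]. Theorem 3 uses their type of distribution, with estimates in the spirit of lazy training [5]. The proof of Theorem 2 uses a gradient sign structure familiar from orthogonally separable data [6], and the argument behind Breiman's lemma on tails of products [7]. We prove everything that we use from these works.

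### 1.2 Motivation and Context

A misclassification probability is a number, whereas the penultimate norm is a random variable. The statement in [1] does not specify how the first is to be taken to a limit in the second. A proof must make this choice, and the truth of the statement depends on it.

### 1.3 Contributions

1. We deduce from one elementary lemma both bounds for limits in probability, where they are vacuous, and the second bound for conditional limits, where it is not (Theorem 1).
2. We prove the first bound under an explicit decoupling assumption (Proposition 1).
3. We disprove the first bound for conditional limits (Theorem 2).
4. We show that removing the vacuity by letting the width grow makes both bounds false (Theorem 3).

Thus **we do not give a non-vacuous proof of the first bound at its full stated strength. Under these definitions, none exists.**

Sections 2 and 3 fix the model and the problems. Section 4 proves the positive results, Section 5 states the counterexamples, and Section 6 concludes. The appendices serve only the counterexamples.

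*Notation:* $\rho(t)=\max(t,0)$ acts entrywise, $\|\cdot\|$ is the Euclidean norm, $\mathbb I\{\cdot\}$ is an indicator, and $\mathcal Q$ is the standard Gaussian tail. We write $O_P(b)$ for a quantity whose ratio to $b$ is bounded in probability.

## 2 Prelude and System Setup

### 2.1 Prelude

**Definition 1 (Network).** For depth $K\ge2$, width $2H$, and $x\in\mathbb R$, let

$$\mathbf h(x)=\rho\big(\mathbf W_{K-1}\cdots\rho(\mathbf W_2\,\rho(\mathbf w_1x))\big),\qquad \Phi(x)=\phi(\mathbf w_K\mathbf h(x)).$$

For $K=2$, this means $\mathbf h(x)=\rho(\mathbf w_1x)$. The output activation $\phi$ is the identity or $\tanh$. The number of weights is $d=4H+4H^2(K-2)$.

**Definition 2 (Optimizers).** For a weight $\theta$, let $g^{(t)}$ be *minus* the back-propagated derivative of the mini-batch loss at step $t$, with $\rho'(0)=1$ as in [1]. Fix $\eta,\kappa>0$, $\mu\in[0,1)$, and $\nu\in(0,1)$, and put

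$$m^{(t)}=(1-\mu)\sum_{s=0}^t\mu^{t-s}g^{(s)},\qquad q^{(t)}=(1-\nu)\sum_{s=0}^t\nu^{t-s}\big(g^{(s)}\big)^2 .$$

The increment $\Delta\theta^{(t)}$ equals:

- $\eta g^{(t)}$ for SGD;
- $\eta m^{(t)}/(1-\mu)$ for SGD with momentum;
- $\eta g^{(t)}/(\sqrt{q^{(t)}}+\kappa)$ for RMSProp;
- $\eta\hat m/(\sqrt{\hat q}+\kappa)$ for Adam, where $\hat m=m^{(t)}/(1-\mu^{t+1})$ and $\hat q=q^{(t)}/(1-\nu^{t+1})$.

Theorem 1 uses only the following common property.

**(S)** If $g^{(0)},\dots,g^{(t)}$ are all nonnegative, or all nonpositive, then so is $\Delta\theta^{(t)}$.

### 2.2 System Setup

The samples $(x_n,y_n)$ are independent, with equally likely labels $y_n=\pm1$. Writing $\mathcal H_{\pm1}$ for the event $y_n=\pm1$, the model of [1] is

$$x_n=\begin{cases}f(\xi_n)+z_n&:\mathcal H_{-1}\\ f(\beta_n)+z_n&:\mathcal H_1,\end{cases}\tag{1}$$

where $f$ and $\xi_n\ne\beta_n$ are arbitrary, and $z_n\sim\mathcal N(0,\sigma^2)$ is independent noise with $\sigma>0$.

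The initial weights are independent centered Gaussians with positive variances. The network is trained for $T$ steps on the first $N$ samples with the loss $\max(0,1-y\Phi(x))$ and mini-batches of size $B$. The data, the initial weights, and the mini-batch indices are mutually independent. We call a choice of all these distributions and parameters an *experiment*.

## 3 Problem Formulation

Fix a testing index $n>N$. Let $\mathbf h_n=\mathbf h^{(T)}(x_n)$, which is $\mathbf y^{(T)}_{K-1,n}$ in [1], and let $\Phi_n=\Phi^{(T)}(x_n)$. The problems of [1] are posed for

$$P_e=\tfrac12\big[\mathbb P(\Phi_n>0\mid\mathcal H_{-1})+\mathbb P(\Phi_n<0\mid\mathcal H_1)\big].\tag{2}$$

The claim of [1, Theorem 1] is that, for given $K,H,N,T$, the limit of $P_e$ is at most $1/2$ in each of two regimes:

- **(B1)** $\|\mathbf h_n\|\to\infty$ under both hypotheses;
- **(B2)** $\|\mathbf h_n\|\to0$ under $\mathcal H_{-1}$, and $\|\mathbf h_n\|\to\infty$ under $\mathcal H_1$.

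One can move the norm either by changing the experiment or by conditioning within one experiment.

**Problem 1 (Limits in probability).** Is $\limsup P_e\le1/2$ along every sequence of experiments, with $K,H,N$ fixed, for which (B1) or (B2) holds in probability?

**Problem 2 (Conditional limits).** Fix an experiment. Whenever the conditioning events have positive probability, put

$$P_e(\mathcal A,\mathcal A')=\tfrac12\big[\mathbb P(\Phi_n>0\mid\mathcal H_{-1},\|\mathbf h_n\|\in\mathcal A)+\mathbb P(\Phi_n<0\mid\mathcal H_1,\|\mathbf h_n\|\in\mathcal A')\big].$$

For (B1), take $\mathcal A=\mathcal A'=(r,\infty)$. For (B2), take $\mathcal A=[0,\varepsilon]$ and $\mathcal A'=(r,\infty)$. Is the upper limit at most $1/2$ as $r\to\infty$ and $\varepsilon\downarrow0$?

## 4 Asymptotic Testing Performance Limits

### 4.1 Performance Limits for Every Depth, Width, and Optimizer

**Lemma 1.** *In every experiment, $\mathbb P(\mathbf h_n=\mathbf 0\mid\mathcal H_{\pm1})\ge2^{-(N+d)}$.*

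*Proof.* Condition on $(x_n,y_n)$, noting that $x_n\neq0$ almost surely. With probability $2^{-(N+d)}$, all training labels equal $1$, all initial first-layer weights have the sign of $-x_n$, and all other initial weights are positive.

While the weights have these signs, each $g^{(t)}$ is zero or has the sign of its weight. Indeed, all factors in its chain-rule expansion are nonnegative, except for the factor $x_i\mathbb I\{wx_i\ge0\}$ of a first-layer weight $w$, which is zero or has the sign of $w$. By (S) and induction, no weight ever changes sign. Hence $\rho(\mathbf w_1^{(T)}x_n)=\mathbf 0$, and so $\mathbf h_n=\mathbf 0$. ∎

**Theorem 1.** *Let $K\ge2$ and $H,N,T\ge1$, with either output activation and any optimizer of Definition 2.*

*(a) Both bounds hold in the sense of Problem 1, because no sequence of experiments satisfies (B1) or (B2).*

*(b) The bound for (B2) holds in the sense of Problem 2. More precisely, uniformly in $r$,*

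$$P_e\big([0,\varepsilon],(r,\infty)\big)\le\tfrac12+2^{N+d-1}\,\mathbb P\big(0<\|\mathbf h_n\|\le\varepsilon\mid\mathcal H_{-1}\big)\xrightarrow[\varepsilon\downarrow0]{}\tfrac12 .$$

*Proof.* (a) Both regimes require $\mathbb P(\mathbf h_n=\mathbf 0\mid\mathcal H_1)\to0$, which Lemma 1 forbids.

(b) Bound the $\mathcal H_1$ term by one. In the $\mathcal H_{-1}$ term, $\Phi_n>0$ forces $\mathbf h_n\ne\mathbf 0$, while $\mathbb P(\|\mathbf h_n\|\le\varepsilon\mid\mathcal H_{-1})\ge2^{-(N+d)}$ by Lemma 1. This gives the inequality. The events $\{0<\|\mathbf h_n\|\le\varepsilon\}$ decrease to the empty set, which gives the limit. ∎

**Remark 1.** Part (b) relies on $[0,\varepsilon]$ containing zero and on the strict inequalities in (2). In [1], (2) is identified with $\mathbb P(y_n\Phi_n\le0)$, but the two differ by $\mathbb P(\Phi_n=0)\ge2^{-(N+d)}$. If ties count as errors, part (a) and all our counterexamples persist. Part (b) then fails: its first term tends to one, so the limit exceeds $3/4$ in the experiment of Theorem 2.

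### 4.2 Performance Limits under Decoupling

Following [1], split the trained output weights as $\mathbf w_K^{(T)}=\mathbf w_K^{(0)}+\sum_t\Delta\mathbf w_K^{(t)}$. The next result isolates assumptions under which this splitting yields the bound for (B1). In it, $\mathbf w$ plays the role of $\mathbf w_K^{(0)}$, and $S$ that of $\sum_t\Delta\mathbf w_K^{(t)}\mathbf h_n$. The proof is the usual Slutsky argument.

**Proposition 1.** *Let $\mathbf h$, $S$, and $y\in\{-1,1\}$ be random, and let the row vector $\mathbf w\sim\mathcal N(\mathbf 0,\tau^2\mathbf I)$, $\tau>0$, be independent of $(\mathbf h,y)$. Along any sequence in which $\tau$ is fixed, $\|\mathbf h\|\to\infty$ in probability, and $S$ is bounded in probability,*

$$\limsup\ \mathbb P\big(y\,\phi(\mathbf w\mathbf h+S)\le0\big)\le\tfrac12 .$$

*Proof.* Given $(\mathbf h,y)$ with $\mathbf h\ne\mathbf 0$, the variable $G=y\mathbf w\mathbf h/(\tau\|\mathbf h\|)$ is standard Gaussian. For any $\varepsilon>0$, an error requires either $|S|\ge\varepsilon\tau\|\mathbf h\|$, or $\mathbf h\neq\mathbf 0$ and $G<\varepsilon$. The first event has vanishing probability, and the second has probability at most $1/2+\varepsilon$. ∎

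**Remark 2.** Training guarantees neither the independence nor the boundedness. Back-propagation makes $\mathbf h_n$ depend on $\mathbf w_K^{(0)}$, and $S$ is linear in $\mathbf h_n$.

## 5 Counterexamples

In both counterexamples, all layers are trained, and the training and testing samples have the same distribution.

### 5.1 Results for a Fixed Network

**Theorem 2.** *Let $K=2$. Fix $H,N,T,B\ge1$, $\sigma>0$, the initial variances, either output activation, and either Adam or RMSProp. For every sufficiently small learning rate $\eta$, there is a distribution of the form (1) such that*

$$\lim_{r\to\infty}P_e\big((r,\infty),(r,\infty)\big)>\tfrac12 .$$

*Proof.* See Appendix B.

**Remark 3.** The statement in [1] includes $K=2$ and expressly places no assumption on the input hypotheses, so Theorem 2 lies within its scope. Conditioning on the exact value of the norm does not restore the bound, since the error given $\|\mathbf h_n\|>r$ is an average of the errors given $\|\mathbf h_n\|=r'$ over $r'>r$.

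### 5.2 Results for Growing Width

One might avoid the vacuity in Theorem 1(a) by letting $H$ grow. Both regimes then occur, and both bounds fail.

**Theorem 3.** *Let $K=2$, let $\phi$ be the identity, and fix $N,T\ge1$ and $p\in(0,1)$. Use full-batch SGD with $\eta=H^{-3/2}$. Let the two layers have initial variances $\alpha$ and $\alpha/(2H)$, where $\alpha=1$ (LeCun) or $\alpha=2$ (He). Let $s_n$ independently equal $H$ with probability $p$ and $-1$ otherwise, and put $\gamma=1-(1-p/2)^N$. As $H\to\infty$:*

*(a) If $x_n=y_ns_n+z_n$ and $\sigma$ is fixed, then (B1) holds in probability and*

$$\liminf P_e\ge\gamma(1-p)\big(1-\mathcal Q(1/\sigma)\big).$$

*(b) If $x_n=1/H+z_n$ under $\mathcal H_{-1}$, $x_n=s_n+z_n$ under $\mathcal H_1$, and $\sigma=H^{-2}$, then (B2) holds in probability and*

$$\liminf P_e\ge\gamma/2+(1-p)/4 .$$

*Proof.* See Appendix C.

**Remark 4.** For $p=0.05$ and $N=200$, the bound in (a) exceeds $0.94$ when $\sigma=1/3$, and the bound in (b) exceeds $0.73$.

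## 6 Conclusions and Research Outlook

One sign pattern that training preserves proves both bounds of [1] for limits in probability, vacuously, and the second bound for conditional limits. The first bound is false for conditional limits, but holds under the assumptions of Proposition 1.

Our counterexamples have depth two, and that of Theorem 2 has a heavy-tailed signal. We leave open the conditional limit for deeper networks and for bounded signals such as binary phase shift keying.

## Appendix A: Two-Layer Networks

For $K=2$, write $\mathbf w=(w_j)$ and $\mathbf v=(v_j)$ for the input and output weights. Put $a=\mathbf v\rho(\mathbf w)$ and $u=\|\rho(\mathbf w)\|$. Then

$$\Phi(x)=\phi(ax),\qquad\|\mathbf h(x)\|=ux\qquad\text{for }x>0.\tag{3}$$

The negative gradients of $w_j$ and $v_j$ are $c_jv_j$ and $c_jw_j$, respectively, where

$$c_j=\frac1B\sum_{i\in\text{batch}}\lambda_i\,\mathbb I\{w_jx_i\ge0\}\,y_ix_i,\qquad\lambda_i=\mathbb I\{y_i\Phi(x_i)<1\}\,\phi'(\mathbf v\mathbf h(x_i))\in[0,1].\tag{4}$$

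*Symmetry.* Suppose that $x_i=y_is_i+z_i$ with $y_i,s_i,z_i$ independent. This is (1) with $f$ the identity and $\beta_i=-\xi_i=s_i$. Negating all inputs, labels, and initial weights preserves their joint law. By (4) and Definition 2, it negates all gradients and all later weights, and so leaves $\mathbf h_n$ and $y_n\Phi_n$ unchanged. Hence $(\|\mathbf h_n\|,y_n\Phi_n)$ has the same law under both hypotheses, and it suffices to treat $\mathcal H_{-1}$.

## Appendix B: Proof of Theorem 2

Let $x_i=y_is_i+z_i$, where

$$s_i=\begin{cases}1/\eta&\text{with probability }1-\eta^2\\-R_i&\text{with probability }\eta^2,\end{cases}\qquad\mathbb P(R_i>t)=\frac1{\ln t}\quad(t\ge e).$$

Steps 1–3 show that training favors the orientation of the typical samples. Step 4 shows that a large norm selects the rare testing samples, which have the opposite orientation. Constants below do not depend on $\eta$, and we discard the null event that an initial weight is zero.

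We need two facts about Adam and RMSProp. First, if $t<T$ and $M=\max_{s\le t}|g^{(s)}|$, then $|g^{(t)}|,|\hat m|\le M$ and $\hat q\ge q^{(t)}\ge(1-\nu)\nu^TM^2$. So every weight stays within

$$\delta=\eta T\big/\sqrt{(1-\nu)\nu^T}$$

of its initial value. Second, $g^{(0)}\ge\kappa$ implies $\Delta\theta^{(0)}\ge\eta/2$. Take $\eta$ so small that $\delta<1$ and $12B\kappa\eta\le1$.

**Step 1: A typical event.** Let $\mathcal C$ be the event that $s_i=1/\eta$ and $|z_i|\le1/(2\eta)$ for all $i\le N$. Chebyshev's inequality gives $\mathbb P(\mathcal C^c)\le N(1+4\sigma^2)\eta^2$. Put

$$\mathcal E=\mathcal C\cap\big\{\max(|w_j^{(0)}|,|v_j^{(0)}|)>\delta\text{ for all }j\big\}.$$

The initial weights are independent with bounded densities, so $\mathbb P(\mathcal E^c)=O(\eta^2)$.

On $\mathcal E$, at least one weight of each neuron keeps its sign throughout training. Also, $y_ix_i>0$ for all $i\le N$, so $c_j\ge0$ at every step. By (S), as long as one weight of a neuron has kept its sign, the other moves monotonically in the direction of that sign.

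**Step 2: Training does no harm on $\mathcal E$.** Let $b_j=v_j\rho(w_j)$, so that $a=\sum_jb_j$. We show that $b_j^{(T)}\ge b_j^{(0)}$, according to the initial signs of $(w_j,v_j)$.

- $(+,+)$: By induction, both weights are nondecreasing.
- $(-,-)$: Both weights are nonincreasing, so $b_j$ stays zero.
- $(-,+)$: If $w_j^{(T)}\le0$, then $b_j^{(T)}=0=b_j^{(0)}$. Otherwise $v_j$ is the weight that kept its sign, and $b_j^{(T)}>0$.
- $(+,-)$: If $w_j^{(T)}\le0$ or $v_j^{(T)}\ge0$, then $b_j^{(T)}\ge0>b_j^{(0)}$. Otherwise both weights end with their initial signs. One kept its sign throughout, so the other was monotone and kept its sign too. Both therefore moved toward zero, and $b_j^{(T)}\ge b_j^{(0)}$.

Define

$$Z=2\,\mathbb I\{a>0\}-\mathbb I\{u>0\}\in\{-1,0,1\}.$$

If $Z^{(0)}=1$, then $a^{(T)}\ge a^{(0)}>0$. If $Z^{(0)}=0$, only the second and third cases occur, so $u^{(T)}>0$ implies $a^{(T)}>0$. Hence $Z^{(T)}\ge Z^{(0)}$ on $\mathcal E$.

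**Step 3: Training helps with probability of order $\eta$.** Let $\mathcal G$ be the event that $\mathcal C$ holds, the first mini-batch contains a label $1$, and

$$1<w_1^{(0)}<2,\qquad-\eta/2<v_1^{(0)}<0,\qquad w_j^{(0)}<-1\quad(j\ge2).$$

Then $\mathcal G\subset\mathcal E$. By independence, $\mathbb P(\mathcal G)\ge c\eta$ for some $c>0$ and all small $\eta$.

On $\mathcal G$ we have $Z^{(0)}=-1$. A training sample with label $1$ has $1/(2\eta)\le x_i\le3/(2\eta)$, so $-3/2<a^{(0)}x_i<0$ and $\lambda_i\ge\tanh'(3/2)>1/6$. By (4), the first negative gradient of $v_1$ is at least $1/(12B\eta)\ge\kappa$. Thus $v_1^{(1)}>0$.

Since $\delta<1$, no $w_j$ changes sign. So $v_1$ is nondecreasing, $a^{(T)}=v_1^{(T)}w_1^{(T)}>0$, and $Z^{(T)}=1$.

Given $\mathbf w^{(0)}$ with $u^{(0)}>0$, the variable $a^{(0)}$ is a nondegenerate centered Gaussian. Hence $\mathbb EZ^{(0)}=0$, and

$$\mathbb EZ^{(T)}\ge2\mathbb P(\mathcal G)-2\mathbb P(\mathcal E^c)\ge2c\eta-O(\eta^2)>0$$

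for small $\eta$. Therefore

$$\mathbb P(a^{(T)}>0)\big/\mathbb P(u^{(T)}>0)>\tfrac12 .\tag{5}$$

**Step 4: The conditional limit.** Fix such an $\eta$, drop the superscript $T$, and work under $\mathcal H_{-1}$. The input $x_n=-s_n+z_n$ is independent of the trained weights. From

$$\mathbb P(R_n>2t)-\mathbb P(z_n<-t)\le\mathbb P(R_n+z_n>t)\le\mathbb P(R_n>t/2)+\mathbb P(z_n>t/2)$$

and the Gaussian tail of $z_n$, we obtain, as $t\to\infty$,

$$\mathbb P(x_n>t)\ln t\to\eta^2,\qquad\mathbb P(x_n<-t)\ln t\to0 .$$

By (3) and $\|\mathbf h_n\|\le|x_n|\|\mathbf w\|$, it follows that, as $r\to\infty$,

$$\mathbb P(\|\mathbf h_n\|>r\mid\mathbf w,\mathbf v)\ln r\to\eta^2\,\mathbb I\{u>0\},$$

$$\mathbb P(\Phi_n>0,\|\mathbf h_n\|>r\mid\mathbf w,\mathbf v)\ln r\to\eta^2\,\mathbb I\{a>0\}.$$

For $r>1$, both left sides are at most

$$\big[\mathbb P(|x_n|>\sqrt r)+\mathbb I\{\|\mathbf w\|>\sqrt r\}\big]\ln r\le C_\eta+2\|\mathbf w\|,$$

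where $C_\eta$ does not depend on $r$. This bound is integrable, because $\|\mathbf w\|\le\|\mathbf w^{(0)}\|+\delta\sqrt{2H}$. By dominated convergence, $\mathbb P(\Phi_n>0\mid\mathcal H_{-1},\|\mathbf h_n\|>r)$ tends to the ratio in (5). The symmetry of Appendix A gives the same limit for the $\mathcal H_1$ term. ∎

## Appendix C: Proof of Theorem 3

**Step 1: The hidden layer barely moves.** In both parts, $|x_i|\le H+|z_i|$ and $y_ix_i\ge-1-|z_i|$. By (4), uniformly in $j$ and $t$,

$$\eta|c_j|=O_P(H^{-1/2}),\qquad c_j\ge-1-\max_{i\le N}|z_i| .$$

Initially, $\|\mathbf w^{(0)}\|=O_P(\sqrt H)$ and $\|\mathbf v^{(0)}\|=O_P(1)$. Induction over the fixed number of steps gives $\|\mathbf v^{(t)}\|=O_P(1)$ and $\|\mathbf w^{(t)}-\mathbf w^{(0)}\|=O_P(H^{-1/2})$ for $t\le T$. By the law of large numbers,

$$\|\rho(\pm\mathbf w^{(t)})\|^2/H\to\alpha\quad\text{in probability}.$$

Hence $\|\mathbf h_n\|/(|x_n|\sqrt{\alpha H})\to1$ in probability. In (a), the density of $x_n$ under either hypothesis is at most $1/\sigma$, so (B1) holds. In (b), $x_n=O_P(1/H)$ under $\mathcal H_{-1}$ and $\mathbb P(|x_n|>1/2\mid\mathcal H_1)\to1$, so (B2) holds.

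**Step 2: The slope becomes positive.** Let $c_+^{(t)}$ be the common value of (4) for $w_j>0$. Since $\rho$ is 1-Lipschitz,

$$\begin{aligned}a^{(t+1)}-a^{(t)}&=\eta c_+^{(t)}(u^{(t)})^2+\mathbf v^{(t+1)}\big(\rho(\mathbf w^{(t+1)})-\rho(\mathbf w^{(t)})\big)\\&=\eta c_+^{(t)}(u^{(t)})^2+O_P(H^{-1/2}).\end{aligned}\tag{6}$$

Thus each step decreases $a$ by at most $O_P(H^{-1/2})$. As $a^{(0)}$ converges in law to $\mathcal N(0,\alpha^2/2)$, we get $\mathbb P(a^{(0)}>0,\ a^{(T)}\le0)\to0$.

With probability $\gamma$, some training sample has $y_i=1$ and $s_i=H$. Its input exceeds $H/2$ outside an event of vanishing probability. If also $a^{(0)}\le0$, then $\lambda_i=1$ at the first step, so $c_+^{(0)}\ge H/(2N)-O_P(1)$. By (6), that step increases $a$ by order $\sqrt H$, which dominates both $a^{(0)}$ and all later decreases. Combining the two cases gives

$$\liminf\mathbb P(a^{(T)}>0)\ge\gamma .$$

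**Step 3: The errors.** By (3) and independence,

$$\mathbb P(\Phi_n>0\mid\mathcal H_{-1})\ge\mathbb P(a^{(T)}>0)\,\mathbb P(x_n>0\mid\mathcal H_{-1}).$$

In (a), the last factor is at least $(1-p)(1-\mathcal Q(1/\sigma))$, and the symmetry of Appendix A completes the proof.

In (b), that factor tends to one. For $x<0$ we have $\Phi(x)=|x|a_-$, where $a_-=\mathbf v\rho(-\mathbf w)$. Every negative training input has $|x_i|\le1+|z_i|$, so $c_j=O_P(1)$ whenever $w_j<0$. The computation in (6) then gives $a_-^{(T)}-a_-^{(0)}=O_P(H^{-1/2})$, whence $\mathbb P(a_-^{(T)}<0)\to1/2$. Since $\mathbb P(x_n<0\mid\mathcal H_1)\to1-p$, the two probabilities in (2) have lower limits at least $\gamma$ and $(1-p)/2$. ∎

## References

[1] T. M. Getu, G. Kaddoum, and M. Bennis, "Fundamental limits of deep learning-based binary classifiers trained with hinge loss," arXiv:2309.06774.

[2] L. Lu, Y. Shin, Y. Su, and G. E. Karniadakis, "Dying ReLU and initialization: Theory and numerical examples," *Commun. Comput. Phys.*, 2020, arXiv:1903.06733.

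[3] S. Ben-David, D. Loker, N. Srebro, and K. Sridharan, "Minimizing the misclassification error rate using a surrogate convex loss," in *Proc. ICML*, 2012, arXiv:1206.6442.

[4] P. M. Long and R. A. Servedio, "Random classification noise defeats all convex potential boosters," in *Proc. ICML*, 2008.

[5] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *Proc. NeurIPS*, 2019.

[6] M. Phuong and C. H. Lampert, "The inductive bias of ReLU networks on orthogonally separable data," in *Proc. ICLR*, 2021.

[7] L. Breiman, "On some limit theorems similar to the arc-sin law," *Theory Probab. Appl.*, vol. 10, 1965.
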